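\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\W}{\mathcal{W}}
\newcommand{\E}{\mathbb{E}}

\title{Duality for Wasserstein-robust Optimization\\ using an Explicit Multiplier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Luo and Mehrotra showed that distributionally robust optimization over a Wasserstein ball around an empirical distribution is equivalent to a semi-infinite program with bounded dual variables. We prove their theorem by writing down an optimal dual solution. The multiplier of the transport budget is the infimum of the loss forgone per unit of budget left unspent, and it is verified by averaging two transport plans. The proof uses no duality or separation theorem, no Legendre transform or supergradient, and no variation of the radius. It applies to every bounded measurable loss.
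\end{abstract}

\section{Introduction}
\label{sec:intro}
The subject of this paper is the Wasserstein-robust optimization problem
\begin{equation}
\inf_{\theta\in\Theta}\ \sup_{P\in\mathcal{P}}\ \E_P[h(\theta,\xi)],
\tag{WRO}\label{WRO}
\end{equation}
in the setting of Luo and Mehrotra \cite{LM}. Here $\theta$ is a decision and $h$ is a loss. The random parameter $\xi$ takes values in a measurable space $(\Xi,\mathcal{F})$ whose singletons are measurable. The empirical distribution $P_0$ puts mass $1/m$ on each of the samples $\xi^i$, $i\in[m]:=\{1,\dots,m\}$. The ambiguity set $\mathcal{P}$ consists of the probability measures $P$ with $\W(P,P_0)\le r_0$, where
\[
\W(P,P_0):=\inf_{K\in\mathcal{S}(P,P_0)}\int_{\Xi\times\Xi} d(s_1,s_2)\,K(ds_1\times ds_2).
\]
In this formula $d$ is a jointly measurable metric, and $\mathcal{S}(P,P_0)$ is the set of probability measures with first marginal $P$ and second marginal $P_0$. We call a probability measure on $\Xi\times\Xi$ with second marginal $P_0$ a \emph{plan}, and the integral of $d$ against it its \emph{cost}.

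The main result of \cite{LM}, on which the algorithms of that paper rest, is a reformulation of \eqref{WRO} in three steps. The inner supremum equals the value of a conic linear program over plans \cite[Theorem~3.6]{LM}. That program has a semi-infinite dual with no duality gap, whose optimal solutions exist and lie in an explicit box \cite[Theorem~3.7]{LM}. Hence \eqref{WRO} is a single semi-infinite program \cite[Corollary~3.8]{LM}.

\subsection*{Contributions and organization}
The reformulation is known, and our contribution is its proof.
\begin{enumerate}
\item Section~\ref{sec:reform} obtains all three steps from one closed chain of inequalities. The only link that is not immediate is Lemma~\ref{lem:mult}, which gives a formula for the multiplier. The formula yields equality of the values and dual attainment at the same time. The compactness of $\Xi$ and the Lipschitz condition assumed in \cite{LM} are not needed.
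\item Section~\ref{sec:compare} compares the argument with the simplest earlier approach known to us, that of Zhang, Yang and Gao \cite{ZYG}, and lists the steps that are removed. It also shows that the same argument works for general nominal distributions and costs, so the saving does not come from treating a special case.
\end{enumerate}

\section{Literature Review}
\label{sec:lit}
We group the earlier proofs by method, and then identify the ideas that we borrow. None of the results in this section is invoked in our proofs.

\subsection{Proofs of Wasserstein duality}
\subsubsection{General duality theorems}
Mohajerin Esfahani and Kuhn \cite{EK}, Zhao and Guan \cite{ZG}, and Luo and Mehrotra \cite{LM} treat empirical distributions through conic duality for moment problems \cite{Sh}. To reach the conic program, \cite{LM} first approximates the closed Wasserstein ball from its interior. Blanchet and Murthy \cite{BM} cover Polish spaces by Fenchel duality and approximation with compact sets. Zhen, Kuhn and Wiesemann \cite{ZKW} use finite-dimensional convex duality when the loss is piecewise concave.

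\subsubsection{Construction of worst-case distributions}
Gao and Kleywegt \cite{GK} start from a minimizer of the dual and use its first-order conditions to build nearly worst-case distributions. Chen, Fattahi and Shafiee \cite{CFS} compute worst-case distributions for piecewise concave losses by allocating the transport budget among the samples.

\subsubsection{The value as a function of the radius}
Zhang, Yang and Gao \cite{ZYG} show that the worst-case loss is a concave function of the radius and apply the Legendre transform to it twice. Their proof needs only univariate convex analysis and an interchangeability principle, which is automatic for empirical distributions. A variant takes a subgradient or supergradient of the value function as the multiplier. Recent instances are \cite[Appendix~A.3]{Luong} and \cite[Proposition~EC.1]{Mom}.

\subsection{Origins of the argument}
Choosing a scalar as an infimum of ratios, and checking it by combining two inequalities, is a classical device. It is the one-dimensional extension step in the Hahn--Banach theorem \cite[proof of Theorem~3.2]{Ru}, and it is one step of Fourier--Motzkin elimination \cite[Section~12.2]{Sc}. Mixing a cheap transport map with an expensive one so as to meet the budget appears in \cite{GK}. The use of the zero-cost plan as a strictly feasible point is standard and appears in \cite{LM}. We apply the classical device directly to displacements of the samples. We are not aware of an earlier proof of the reformulation that proceeds in this way.

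\section{Proof of the Semi-infinite Reformulation}
\label{sec:reform}
Proposition~\ref{prop:weak} records two immediate inequalities, Lemma~\ref{lem:mult} supplies the multiplier, and Theorem~\ref{thm:main} combines them.

\begin{assumption}
\label{ass}
The radius $r_0$ is positive, $C_1\le h\le C_2$ on $\Theta\times\Xi$ for real constants $C_1$ and $C_2$, and $h(\theta,\cdot)$ is measurable for each $\theta\in\Theta$.
\end{assumption}
The first two conditions are part of \cite[Assumption~3.1]{LM}. The third is implicit in the expectation in \eqref{WRO}.

Fix $\theta\in\Theta$. Put $\Xi^i:=\{\xi^i\}$ for $i\in[m]$ and $\Xi^{m+1}:=\Xi\setminus\{\xi^1,\dots,\xi^m\}$. The conic program of \cite{LM}, over nonnegative measures $\mu$ on $\Xi\times\Xi$, is
\begin{equation}
\begin{aligned}
V:=\sup_{\mu\succeq0}\quad &\int_\Xi h(\theta,s)\,\mu(ds\times\Xi)\\
\text{s.t.}\quad &\mu(\Xi\times\Xi^i)=1/m\quad(i\in[m]),\qquad \mu(\Xi\times\Xi^{m+1})=0,\\
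&\sum_{i=1}^m\int_\Xi d(s,\xi^i)\,\mu(ds\times\Xi^i)\le r_0 .
\end{aligned}
\tag{CLP}\label{CLP}
\end{equation}
Its constraints say exactly that $\mu$ is a plan of cost at most $r_0$. The semi-infinite program is
\begin{equation}
\begin{aligned}
\min_{v\in\mathbb{R}^{m+1}}\quad &f(v):=\frac1m\sum_{i=1}^m v_i+r_0v_{m+1}\\
\text{s.t.}\quad &h(\theta,s)\le v_i+v_{m+1}\,d(s,\xi^i)\quad(s\in\Xi,\ i\in[m]),\qquad v_{m+1}\ge0 .
\end{aligned}
\tag{CLP-D}\label{CLPD}
\end{equation}

\begin{proposition}
\label{prop:weak}
Under Assumption~\ref{ass}, every $v$ feasible for \eqref{CLPD} satisfies
\begin{equation}
\label{eq:chain}
V\ \le\ \sup_{P\in\mathcal{P}}\E_P[h(\theta,\xi)]\ \le\ f(v).
\end{equation}
\end{proposition}
\begin{proof}
The first marginal of a plan of cost at most $r_0$ lies in $\mathcal{P}$, which gives the first inequality. For the second, let $P\in\mathcal{P}$ and let $K\in\mathcal{S}(P,P_0)$ have finite cost. Integrate the $i$th constraint against $K$ over $\Xi\times\Xi^i$, a set of mass $1/m$, and sum over $i$:
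\[
\E_P[h(\theta,\xi)]\le\frac1m\sum_{i=1}^m v_i+v_{m+1}\operatorname{cost}(K).
\]
The infimum of $\operatorname{cost}(K)$ over such $K$ is $\W(P,P_0)\le r_0$.
\end{proof}

It remains to find a feasible $v$ with $f(v)\le V$. For $x=(x_1,\dots,x_m)\in\Xi^m$, let $\mu_x:=\frac1m\sum_i\delta_{(x_i,\xi^i)}$ be the plan that moves each $\xi^i$ to $x_i$. Its objective value and its cost are
\[
H(x):=\frac1m\sum_{i=1}^m h(\theta,x_i),\qquad D(x):=\frac1m\sum_{i=1}^m d(x_i,\xi^i).
\]
The point $x^0:=(\xi^1,\dots,\xi^m)$ has $D(x^0)=0$. Thus \eqref{CLP} is feasible, and $C_1\le V\le C_2$.

\begin{lemma}
\label{lem:mult}
Under Assumption~\ref{ass}, the number
\begin{equation}
\label{eq:lambda}
\lambda:=\inf\left\{\frac{V-H(x)}{r_0-D(x)}\ :\ x\in\Xi^m,\ D(x)<r_0\right\}
\end{equation}
is finite and nonnegative, and
\begin{equation}
\label{eq:key}
H(y)+\lambda\big(r_0-D(y)\big)\le V\qquad\text{for all }y\in\Xi^m.
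\end{equation}
\end{lemma}
\begin{proof}
The point $x^0$ is admissible in \eqref{eq:lambda}, and every ratio is nonnegative because $\mu_x$ is feasible. So $0\le\lambda<\infty$. If $D(y)<r_0$, then \eqref{eq:key} holds by the definition of $\lambda$.

Suppose instead that $q:=D(y)-r_0\ge0$, and take any $x$ with $p:=r_0-D(x)>0$. The plan $(q\mu_x+p\mu_y)/(p+q)$ has cost exactly $r_0$, so $qH(x)+pH(y)\le(p+q)V$. Equivalently,
\[
H(y)-V\le q\,\frac{V-H(x)}{r_0-D(x)} .
\]
Taking the infimum over $x$ gives $H(y)-V\le q\lambda$, which is \eqref{eq:key}.
\end{proof}

\begin{theorem}[{\cite[Theorems~3.6 and~3.7]{LM}}]
\label{thm:main}
Under Assumption~\ref{ass}, for each $\theta\in\Theta$,
\[
\sup_{P\in\mathcal{P}}\E_P[h(\theta,\xi)]=\operatorname{val}\eqref{CLP}=\operatorname{val}\eqref{CLPD},
\]
and this value is finite. The minimum in \eqref{CLPD} is attained. Every minimizer lies in $[C_1,C_2]^m\times[0,(C_2-C_1)/r_0]$, and hence in the box of \cite{LM},
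\[
\mathcal{H}:=\big[C_1,\,(m+1)C_2-mC_1\big]^m\times\big[0,\,(C_2-C_1)/r_0\big].
\]
\end{theorem}
\begin{proof}
With $\lambda$ from \eqref{eq:lambda}, set
\[
v^*_{m+1}:=\lambda,\qquad v_i^*:=\sup_{s\in\Xi}\big[h(\theta,s)-\lambda\,d(s,\xi^i)\big]\in[C_1,C_2]\quad(i\in[m]).
\]
This vector is feasible for \eqref{CLPD}. Since the coordinates of $y\in\Xi^m$ can be chosen independently, \eqref{eq:key} gives
\[
f(v^*)=\sup_{y\in\Xi^m}\big[H(y)+\lambda\big(r_0-D(y)\big)\big]\le V .
\]
By \eqref{eq:chain}, the three values are equal and $v^*$ is a minimizer.

Let $v$ be any minimizer and $i\in[m]$. The $i$th constraint at $s=\xi^i$ gives $v_i\ge C_1$. Also $v_i\le C_2$, since otherwise lowering $v_i$ to $C_2$ would keep $v$ feasible and decrease $f$. Finally, $r_0v_{m+1}=V-\frac1m\sum_{i=1}^m v_i\le C_2-C_1$.
\end{proof}

\begin{corollary}[{\cite[Corollary~3.8]{LM}}]
\label{cor}
Under Assumption~\ref{ass}, \eqref{WRO} has the same value as
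\begin{equation}
\begin{aligned}
\inf_{\theta\in\Theta,\ v\in\mathcal{H}}\quad &f(v)\\
\text{\rm s.t.}\quad &h(\theta,s)\le v_i+v_{m+1}\,d(s,\xi^i)\quad(s\in\Xi,\ i\in[m]).
\end{aligned}
\tag{WRO-D}\label{WROD}
\end{equation}
A decision $\theta$ solves \eqref{WRO} if and only if $(\theta,v)$ solves \eqref{WROD} for some $v$. If, as in \cite{LM}, $\Theta$ is nonempty and compact and $h$ is continuous in $\theta$, then both infima are attained.
\end{corollary}
\begin{proof}
By Theorem~\ref{thm:main}, for each $\theta$ the minimum over $v$ in \eqref{WROD} is attained and equals $\sup_{P\in\mathcal{P}}\E_P[h(\theta,\xi)]$. This proves the first two claims. Under the additional hypotheses, the feasible set is a nonempty closed subset of the compact set $\Theta\times\mathcal{H}$, and $f$ is continuous.
\end{proof}

\begin{remark}
Program \eqref{CLPD} is also the formal dual of \eqref{CLP}, as stated in \cite{LM}. Attach $v_i$ to the $i$th mass constraint and $v_{m+1}\ge0$ to the budget. On finite measures $\mu\succeq0$ of finite cost that vanish on $\Xi\times\Xi^{m+1}$, the Lagrangian is
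\[
f(v)+\sum_{i=1}^m\int_\Xi\big[h(\theta,s)-v_i-v_{m+1}\,d(s,\xi^i)\big]\,\mu(ds\times\Xi^i).
\]
If $v$ is feasible for \eqref{CLPD}, its supremum over $\mu$ is $f(v)$. Otherwise a large point mass at a violated constraint shows that the supremum is $+\infty$.
\end{remark}

\begin{remark}
Formula \eqref{eq:lambda} gives the largest optimal multiplier. Indeed, averaging the constraints of a minimizer $v$ at $s=x_i$ gives $H(x)+v_{m+1}(r_0-D(x))\le f(v)=V$ for all $x\in\Xi^m$, whence $v_{m+1}\le\lambda$.
\end{remark}

\section{Comparison with the Value-function Proof}
\label{sec:compare}
The proof of the reformulation is complete, and does not depend on this section.

\subsection{The steps that are removed}
The proof in \cite{ZYG} introduces the worst-case loss $L(r)$ for every radius $r\ge0$. Even for an empirical distribution and a bounded loss, it then has four steps:
\begin{enumerate}
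\item show that $L$ is nondecreasing and concave;
\item compute the Legendre transform of $-L$;
\item recover $L(r_0)$ from the biconjugation theorem and the continuity of a concave function in the interior of its domain;
\item obtain a dual minimizer from lower semicontinuity and coercivity.
\end{enumerate}
The supergradient variant shortens the last three steps. It still needs the function $L$, the first step, and the theorem that a concave function has a supergradient at each interior point of its domain.

That last theorem is itself proved by comparing slopes of chords. Lemma~\ref{lem:mult} is one such comparison, made on the points $(D(x),H(x))$ instead of on the graph of $L$. The work that the supergradient proof delegates to a cited theorem therefore suffices on its own, and $L$ need not be introduced or studied. Unlike the construction in \cite{GK}, the argument also selects no exact or approximate optimizer, since the two plans that it averages are arbitrary.

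\subsection{General nominal distributions and costs}
In this subsection $P_0$ is any probability measure, $d:\Xi\times\Xi\to[0,\infty]$ is any measurable cost with $d(s,s)=0$, and $h:\Xi\to\mathbb{R}$ is measurable and $P_0$-integrable. Let $\Gamma$ be the set of plans $\mu$ under which $h(s_1)$ and $d(s_1,s_2)$ are integrable, and write $H(\mu)$ and $D(\mu)$ for the two integrals. The following is the minimax formula in the first part of \cite[Theorem~1]{ZYG}, with expectations restricted to the integrable case.

\begin{proposition}
For $r_0>0$, with the value $+\infty$ allowed,
\[
\sup\big\{\E_P[h]:P\in\mathcal{P},\ h\in L^1(P)\big\}
=\min_{\lambda\ge0}\ \sup_{\mu\in\Gamma}\big[H(\mu)+\lambda\big(r_0-D(\mu)\big)\big].
\]
\end{proposition}
\begin{proof}
Denote the left side by $U$ and the inner supremum on the right by $\Phi(\lambda)$. Put $V:=\sup\{H(\mu):\mu\in\Gamma,\ D(\mu)\le r_0\}$. Taking first marginals gives $V\le U$. If $P$ is admissible on the left, then each $K\in\mathcal{S}(P,P_0)$ of finite cost lies in $\Gamma$ and has $H(K)=\E_P[h]$, and the infimum of these costs is at most $r_0$. Hence $U\le\Phi(\lambda)$ for every $\lambda\ge0$. This settles the case $V=+\infty$.

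The set $\Gamma$ is convex and contains the image of $P_0$ under $s\mapsto(s,s)$, a plan of cost zero. If $V<+\infty$, the proof of Lemma~\ref{lem:mult} therefore applies with $\Gamma$ in place of $\Xi^m$, with $\mu_x:=x$, and with this plan as $x^0$. It gives $\lambda\ge0$ with $\Phi(\lambda)\le V$.
\end{proof}

For general $P_0$, moving the supremum over plans inside the integral is a separate question of measurability, which is studied in \cite{ZYG}. It does not arise in Theorem~\ref{thm:main}, where the integral is a finite sum.

\section{Concluding Remarks}
The reformulation of \eqref{WRO} follows from weak duality and from the fact that the average of two plans is a plan. Two plans suffice because a single constraint, the transport budget, couples the samples. Formula \eqref{eq:lambda} involves the optimal value $V$, so it is a means of proof and not a method of computation. The exchange and cutting-surface algorithms of \cite{LM}, whose convergence analysis we have not revisited, take Corollary~\ref{cor} as their starting point.

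\begin{thebibliography}{99}
\bibitem{BM} J.~Blanchet and K.~Murthy, \emph{Quantifying distributional model risk via optimal transport}, Math. Oper. Res., 44 (2019), pp.~565--600.

\bibitem{CFS} G.~Chen, S.~Fattahi, and S.~Shafiee, \emph{Oracle-based distributionally robust optimization under optimal transport ambiguity sets}, arXiv:2608.03075, 2026.

\bibitem{GK} R.~Gao and A.~J. Kleywegt, \emph{Distributionally robust stochastic optimization with Wasserstein distance}, Math. Oper. Res., 48 (2023), pp.~603--655; arXiv:1604.02199.

\bibitem{LM} F.~Luo and S.~Mehrotra, \emph{Decomposition algorithms for distributionally robust optimization using Wasserstein metric}, arXiv:1704.03920, 2017.

\bibitem{Luong} K.~Luong, T.~Nguyen, H.~Ta, T.~Q. Dam, and H.~T. Tran, \emph{Minimax optimality for factored optimal-transport distributionally-robust policy learning in contextual bandits}, arXiv:2611.38654, 2026.

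\bibitem{EK} P.~Mohajerin Esfahani and D.~Kuhn, \emph{Data-driven distributionally robust optimization using the Wasserstein metric: performance guarantees and tractable reformulations}, Math. Program., 171 (2018), pp.~115--166.

\bibitem{Ru} W.~Rudin, \emph{Functional Analysis}, 2nd ed., McGraw-Hill, 1991.

\bibitem{Sc} A.~Schrijver, \emph{Theory of Linear and Integer Programming}, Wiley, 1986.

\bibitem{Sh} A.~Shapiro, \emph{On duality theory of conic linear problems}, in Semi-Infinite Programming: Recent Advances, Kluwer, 2001, pp.~135--165.

\bibitem{Mom} \emph{The value of first-order moment information in Wasserstein distributionally robust optimization}, preprint, arXiv:2612.46033.

\bibitem{ZYG} L.~Zhang, J.~Yang, and R.~Gao, \emph{A short and general duality proof for Wasserstein distributionally robust optimization}, Oper. Res., doi:10.1287/opre.2023.0135; arXiv:2205.00362.

\bibitem{ZG} C.~Zhao and Y.~Guan, \emph{Data-driven risk-averse stochastic optimization with Wasserstein metric}, Oper. Res. Lett., 46 (2018), pp.~262--267.

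\bibitem{ZKW} J.~Zhen, D.~Kuhn, and W.~Wiesemann, \emph{A unified theory of robust and distributionally robust optimization via the primal-worst-equals-dual-best principle}, arXiv:2105.00760, 2021.
\end{thebibliography}

\end{document}
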